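\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\textrm{Pr}}
\newcommand{\ns}{\mathbb{NS}}
\newcommand{\as}{\mathbb{AS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{claim}{Claim}
\newtheorem*{defn}{Definition}
\newtheorem*{rmk}{Remark}

\title{Super-Polylogarithmic Noise Sensitivity of\\ Monotone Threshold Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benjamini, Kalai and Schramm conjectured that monotone threshold circuits of constant depth and size $M$ are stable under noise of rate $1/\mathrm{polylog}(M)$. We show that no power of the logarithm suffices. There is an OR of ANDs of unweighted monotone threshold gates, of size $M$, whose value is almost completely randomized by noise of rate $(\log M)^{-\Omega(\log\log M)}$. We also prove that a constant-depth AND/OR circuit over one layer of unweighted monotone threshold gates, whose fan-ins lie in $r$ ranges of the form $[s,2s]$, is stable under noise of rate $(\log M)^{-O(r)}$. This exponent has the correct order for $3\leq r\leq c\log\log M$, where $c>0$ is a constant.
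\end{abstract}

\section{Introduction}\label{IntroSec}

The noise sensitivity of a Boolean function $f:\{0,1\}^n\rightarrow\{0,1\}$ at rate $\epsilon\leq 1/2$ is
$$
\ns_\epsilon(f):=\pr(f(x)\neq f(y)),
$$
where $x$ is uniform and $y$ is a copy of $x$ in which each bit has been flipped independently with probability $\epsilon$. It is non-decreasing in $\epsilon$ and never exceeds $1/2$. It is also at most $\epsilon\cdot\as(f)$, where the average sensitivity $\as(f)$ is the expected number of bits of $x$ whose individual flip changes $f$. A class of functions that is stable under noise of rate $1/t$ can be approximated by polynomials of degree $O(t)$, which leads both to learning algorithms and to lower bounds against the class.

There are two classical sources of noise stable functions. An AND/OR circuit of constant depth and size $M$ is stable at rate $1/\mathrm{polylog}(M)$, by the work of Linial, Mansour and Nisan \cite{lmn} and Boppana \cite{boppana}. A halfspace is stable at any small constant rate, by the work of Benjamini, Kalai and Schramm \cite{bks} and Peres \cite{peres}. Kane \cite{kane} showed that the two phenomena coexist at depth two: an intersection of $M$ halfspaces has noise sensitivity $O(\sqrt{\epsilon\log M})$. Some hypothesis is needed in order to go deeper, since parity is a union of at most $n$ intersections of two halfspaces. The natural one is monotonicity.

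\begin{defn}
A \emph{threshold gate} is a function of the form $[\sum_{i\in B}x_i\geq\theta]$, and its \emph{fan-in} is $|B|$. A \emph{monotone threshold circuit} is a circuit of such gates, with no negations. Its \emph{size} is the number of gates plus the number of variables.
\end{defn}

Our gates are thus unweighted, and they include AND and OR. Worst-case lower bounds for monotone threshold circuits of bounded depth were proved by Yao \cite{yao} and by H{\aa}stad and Goldmann \cite{hg}. In 1999, Benjamini, Kalai and Schramm (\cite{bks}, Conjecture 7.3) proposed that all of these results have a common explanation, namely that such circuits are noise stable, even when positive weights are allowed. In the formulation of Kalai (\cite{kalai}, Conjecture 9), a circuit of size $M$ and depth $D$ should be stable at rate $1/t$ for $t=(\log M)^{100D}$.

The particular exponent is not the heart of this question. A layer of large majority gates turns noise of rate $\epsilon$ into noise of rate about $\sqrt\epsilon$, so placing several such layers under the tribes function already forces the exponent to grow exponentially with $D$. What matters for the applications is whether $t=(\log M)^{C(D)}$ works for \emph{some} function $C(D)$. We prove that it does not, and that the failure occurs just one layer above Kane's theorem. Call $f$ \emph{balanced} if $\E[f]=1/2$.

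\begin{thm}\label{mainThm}
There is a constant $c>0$ such that for every large $M$ there is a balanced function $f$, computed by an OR of ANDs of threshold gates of size at most $M$, with
$$
\ns_\epsilon(f)\geq \frac12-(\log M)^{-c}\qquad\text{whenever}\qquad (\log M)^{-c\log\log M}\leq\epsilon\leq \frac12.
$$
\end{thm}

In terms of its number $n$ of variables, our example has size $2^{n^{o(1)}}$ and is sensitive at rate $n^{-1/2+o(1)}$. Every increasing function has average sensitivity $O(\sqrt n)$, so this rate is essentially the smallest possible. Talagrand's random DNF \cite{talagrand} is sensitive at rate $n^{-1/2}$ (see Mossel and O'Donnell \cite{mo}), but has size $2^{\Theta(\sqrt n)}$.

The effect becomes stronger at larger depths.

\begin{thm}\label{depthThm}
For every $D\geq 1$ there is a $c_D>0$ such that for every large $M$ there is a balanced function $f$, computed by a monotone threshold circuit of depth $3D$ and size at most $M$, with
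$$
\ns_\epsilon(f)= \frac12-o(1)\qquad\text{whenever}\qquad \exp\left(-c_D(\log\log M)^{D+1}\right)\leq\epsilon\leq\frac12.
$$
\end{thm}

The circuit in Theorem \ref{mainThm} reads each variable through gates of many different fan-ins. Our second main result shows that this cannot be avoided. When the layers above the bottom one consist of AND and OR gates, each range of fan-ins in the bottom layer costs at most a polylogarithmic factor.

\begin{thm}\label{upperThm}
For every $d$ there is a constant $C_d$ with the following property. Let $f$ be computed by a monotone circuit of size $M\geq 3$ consisting of a bottom layer of threshold gates followed by $d$ layers of AND and OR gates. Suppose that the fan-ins of the bottom gates lie in a union of $r$ intervals of the form $[s,2s]$. Then for all $\epsilon\leq 1/2$,
$$
\ns_\epsilon(f)\leq \epsilon^{1/(2r)}(\log M)^{C_d}.
$$
\end{thm}

For $r=1$ this extends Kane's $\sqrt\epsilon$ bound, for gates of this kind, to every constant depth. In general it gives stability at rate $(\log M)^{-O(r)}$. The linear dependence on $r$ is correct:

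\begin{thm}\label{tightThm}
There is a constant $c>0$ such that if $M$ is large and $3\leq r\leq c\log\log M$ is an integer, then some balanced function $f$ is computed by an OR of ANDs of threshold gates, of size at most $M$ and with at most $r$ distinct bottom fan-ins, and satisfies
$$
\ns_\epsilon(f)\geq \frac12-(\log M)^{-c}\qquad\text{whenever}\qquad (\log M)^{-r/7}\leq\epsilon\leq\frac12.
$$
\end{thm}

Theorem \ref{upperThm} rests on a statement that does not mention halfspaces at all. Write $\mu_p(F)$ for the expectation of $F$ when each bit is independently $1$ with probability $p$. For increasing $F$, the derivative of $\mu_p(F)$ at $p=1/2$ equals $\as(F)$.

\begin{prop}\label{juntaProp}
For every $d$ there is a constant $C_d$ with the following property. Let $F$ be an AND/OR circuit of depth $d$, without negations, applied to increasing Boolean functions that each depend on at most $s\geq 1$ variables. Suppose that there are at most $M\geq 3$ gates, input functions and variables in total. Then
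$$
\frac{d}{dp}\mu_p(F)\leq\sqrt{s}\,(\log M)^{C_d}\qquad\text{for all }p\in[1/4,3/4].
$$
In particular, $\as(F)\leq\sqrt s\,(\log M)^{C_d}$.
\end{prop}

The input functions may be arbitrarily complicated and may share variables in any pattern. For $s=1$ the bound on $\as(F)$ follows from \cite{boppana}, and for $d=1$ it can be read off from the argument in \cite{kane}. We obtain the general case from a switching lemma in which small shifts of the bias take the place of random restrictions.

These results have the following consequences for learning under the uniform distribution. Fourier coefficients always refer to the $\pm1$-valued function $2f-1$.

\begin{cor}\label{fourierCor}
There is a constant $c>0$ such that for every large $M$, some monotone threshold circuit $f$ of depth three and size at most $M$ satisfies
$$
\sum_{|S|\leq(\log M)^{c\log\log M}}\hat f(S)^2=o(1).
$$
\end{cor}

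\begin{cor}\label{learnCor}
For fixed $d$ and for $\delta<1/2$, the circuits of Theorem \ref{upperThm} are agnostically learnable under the uniform distribution, with error $\mathbf{opt}+\delta$, in time $n^{(\log(M)/\delta)^{O(r)}}$.
\end{cor}

\begin{rmk}
Theorem \ref{upperThm} does not cover weighted gates, or general threshold gates above the bottom layer, and it is vacuous when $r$ is of order $\log M$. We do not determine whether a monotone threshold circuit of constant depth can be sensitive at rate $M^{-\Omega(1)}$.
\end{rmk}

\section{Proofs of the Noise Sensitivity Bounds}\label{mainSec}

Logarithms are natural unless a base is shown. Inequalities between vectors are coordinatewise, $\one_A$ is the indicator vector of a set $A$, and $\one$ is the all-ones vector. Standard facts about noise sensitivity can be found in \cite{odonnell}.

\subsection{The Lower Bounds}

We build a function that lies between two nearby thresholds of $\sum_i x_i$. The variables are split into blocks, and while the changes in different blocks largely cancel in the sum, they will not cancel in our function. The construction is recursive over a $K$-ary tree. At each node we take a random union of orthants in the sums of the $K$ children, in the spirit of Talagrand's random DNF \cite{talagrand}. Each term makes a recursive call to only one child, and tests the others with plain threshold gates. As a result, the widths of the terms add from level to level, while the gains in sensitivity multiply.

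Fix integers $K\geq 3$ and $\ell\geq 1$, and put
$$
b=K^\ell,\qquad n=b^2,\qquad u=10\log_2 b.
$$
Split $n$ variables into $b$ blocks of size $b$, and make these the leaves of a complete $K$-ary tree of height $\ell$. For a node $I$, let $S_I(x)$ be the sum of the variables below it. If $I$ has height $j$, put $U_I=2uK^j$.

For each node $I$ and each $t\in\R$ we define a random increasing function $f_{I,t}$. If $I$ is a leaf, then $f_{I,t}=[S_I\geq t]$. Otherwise, label the children of $I$ by $1,\ldots,K$ and write $U=U_I$. We measure volume on a hyperplane $\{v\in\R^K:\sum_i v_i=\sigma\}$ by the Lebesgue measure of any $K-1$ of the coordinates. The choice of coordinates does not matter, and the simplex $\{v\leq a\}$ has volume $(\sum_i a_i-\sigma)_+^{K-1}/(K-1)!$.

Let $\Lambda_I$ be a Poisson process on $\{\sum_i v_i=0\}$ with intensity $(K-1)!/(KU)^{K-1}$, chosen independently for different nodes. Let $\Lambda_{I,t}=\Lambda_I+(t/K-U)\one$, which lies on the hyperplane $\{\sum_i v_i=t-KU\}$. Then
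\begin{equation}\label{volEqn}
\E\left[\#\{v\in\Lambda_{I,t}:v\leq a\}\right]=\left(1+\frac{\sum_i a_i-t}{KU}\right)_+^{K-1}.
\end{equation}
Define
\begin{equation}\label{defEqn}
f_{I,t}=[S_I\geq t]\ \vee\ \bigvee_{v\in\Lambda_{I,t}}\ \bigvee_{i=1}^K\left([S_I\geq t-U]\wedge f_{i,v_i}\wedge\bigwedge_{j\neq i}[S_j\geq v_j]\right).
\end{equation}
These are countable disjunctions, so $f_{I,t}(x)$ is jointly measurable in $t$ and the Poisson processes. At every node we have
\begin{equation}\label{sandwichEqn}
[S_I\geq t]\leq f_{I,t}\leq[S_I\geq t-U_I].
\end{equation}

Call a pair $x,y\in\{0,1\}^n$ \emph{close} if $|S_I(x)-S_I(y)|\leq u$ for every leaf $I$. Put
$$
W_I(x,y)=\int_\R\pr\left(f_{I,t}(x)=1,\ f_{I,t}(y)=0\right)dt,
$$
where the probability is over the Poisson processes. At a leaf, $W_I(x,y)=(S_I(x)-S_I(y))_+$. The point of the following Lemma is that its constant does not depend on $K$.

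\begin{lem}\label{stepLem}
If $x,y$ are close and $I$ has children $1,\ldots,K$, then
$$
W_I(x,y)\geq e^{-9}\sum_{i=1}^K W_i(x,y).
$$
\end{lem}
\begin{proof}
Closeness gives $\sum_i|S_i(x)-S_i(y)|\leq U/2$. The values of $t$ with
\begin{equation}\label{windowEqn}
\max(S_I(x),S_I(y))<t\leq\min(S_I(x),S_I(y))+U
\end{equation}
therefore fill an interval of length at least $U/2$. Fix such a $t$, and let $m_j=\min(S_j(x),S_j(y))$. Then $\sum_j m_j\geq S_I(x)-U/2\geq t-3U/2$.

For $z\in\{x,y\}$ define
$$
N(z)=\bigcup_{i=1}^K\left\{v:\ v_i\leq S_i(z)+U/K,\ \ v_j\leq S_j(z)\text{ for all }j\neq i\right\}.
$$
By Equation \eqref{sandwichEqn} for the children, a term of \eqref{defEqn} indexed by $v$ can be true at $z$ only if $v\in N(z)$. Each of the $K$ sets in this union contains the simplex $\{v_j\leq S_j(z)\text{ for all }j\}$. Since $S_I(z)<t$, Equation \eqref{volEqn} shows that the expected number of points of $\Lambda_{I,t}$ in $N(z)$ is at most
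$$
1+K\left((1+K^{-2})^{K-1}-1\right)\leq 1+K(e^{1/K}-1)<3.
$$

Call a pair $(v,i)$ with $v\in\Lambda_{I,t}$ \emph{decisive} if the following hold:
\begin{enumerate}
\item $f_{i,v_i}(x)=1$ and $f_{i,v_i}(y)=0$.
\item $v_j\leq m_j$ for all $j\neq i$.
\item No point of $\Lambda_{I,t}$ other than $v$ lies in $N(x)\cup N(y)$.
\end{enumerate}

\begin{claim}
There is at most one decisive pair. If there is one, then $f_{I,t}(x)=1$ and $f_{I,t}(y)=0$.
\end{claim}
\begin{proof}
Let $(v,i)$ be decisive. By the first two conditions and \eqref{windowEqn}, the term indexed by $(v,i)$ is true at $x$. Hence $f_{I,t}(x)=1$ and $v\in N(x)$, so that the third condition determines $v$. The first condition and \eqref{sandwichEqn} give $v_i>S_i(y)\geq m_i$, so that the second condition determines $i$.

Now consider $y$. The gate $[S_I\geq t]$ is false. By the third condition, only terms indexed by $v$ could be true. The term $(v,i)$ is false because $f_{i,v_i}(y)=0$, and each term $(v,j)$ with $j\neq i$ is false because $S_i(y)<v_i$.
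\end{proof}

It remains to compute the expected number of decisive pairs. We use the Mecke equation (\cite{lp}, Chapter 4), which states that a Poisson process $\Lambda$ with intensity measure $\nu$ satisfies
$$
\E\left[\sum_{v\in\Lambda}\psi(v,\Lambda\setminus\{v\})\right]=\int\E[\psi(v,\Lambda)]\,d\nu(v)
$$
for all measurable $\psi\geq0$. The third condition contributes a factor of at least $e^{-6}$. The functions $f_{i,\tau}$ are independent of $\Lambda_I$, and the first condition can hold for $v_i=\tau$ only if $\tau>m_i$. For such $\tau$, the intensity of points with $v_i\in d\tau$ that satisfy the second condition is
$$
\frac{K-1}{KU}\left(1+\frac{\tau+\sum_{j\neq i}m_j-t}{KU}\right)^{K-2}d\tau\ \geq\ \frac{1}{2U}\left(1-\frac{3}{2K}\right)^{K-2}d\tau\ \geq\ \frac{e^{-3/2}}{2U}\,d\tau.
$$
By the Claim, we conclude that
$$
\pr\left(f_{I,t}(x)=1,\ f_{I,t}(y)=0\right)\geq\frac{e^{-15/2}}{2U}\sum_{i=1}^K W_i(x,y).
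$$
Integrating over the interval \eqref{windowEqn} proves the Lemma, since $e^{-15/2}/4\geq e^{-9}$.
\end{proof}

We next fix the randomness and balance the resulting function.

\begin{lem}\label{ampLem}
For all $K\geq3$ and $\ell\geq1$ there is a balanced function $g$ of $2K^{2\ell}+1$ variables, computed by an OR of ANDs of threshold gates of size $\exp(O(K\ell^2\log K))$ with at most $\ell+2$ distinct bottom fan-ins, such that
$$
\ns_{K^{-\ell}}(g)=\Omega\left(\frac{e^{-9\ell}}{\ell\log K}\right).
$$
\end{lem}
\begin{proof}
We omit the subscript $I$ when $I$ is the root, so that $U=2ub$. Let $x$ be uniform and let $y$ be obtained from $x$ by noise of rate $1/b$. A given block receives at least $k$ flips with probability at most $1/k!\leq 2^{1-k}$. Hence with probability at least $1-2b^{-9}\geq1/2$, no block receives more than $u$ flips. Also, with probability at least $1/(2e)$ a given block receives exactly one flip, and this flip changes a $1$ to a $0$. The blocks are independent, so iterating Lemma \ref{stepLem} gives
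$$
\E\left[[x,y\text{ close}]\,W(x,y)\right]\geq e^{-9\ell}\sum_{\text{leaves }I}\E\left[[x,y\text{ close}]\,(S_I(x)-S_I(y))_+\right]\geq\frac{e^{-9\ell}b}{11}.
$$

For a close pair, Equation \eqref{sandwichEqn} shows that only values of $t$ with $|t-S(x)|\leq U$ contribute to $W(x,y)$. By Hoeffding's inequality, $\pr(|S(x)-n/2|>U)\leq2e^{-8u^2}$. Such $x$ contribute at most $8ube^{-8u^2}$ to the expectation above, and this is less than $e^{-9\ell}b/22$ because $u\geq10\ell$. Therefore
$$
\int_{n/2-2U}^{n/2+2U}\E\left[\ns_{1/b}(f_t)\right]dt\geq\frac{e^{-9\ell}b}{22}.
$$
The interval has length $8ub$. We can thus fix $t$ and the Poisson processes so that $f=f_t$ satisfies
$$
\ns_{1/b}(f)\geq \frac{e^{-9\ell}}{176u}.
$$

Expanding \eqref{defEqn} writes $f$ as an OR of ANDs, each involving at most $K\ell+1$ gates $[S_I\geq\theta]$. There are only $n^{O(1)}$ distinct functions of this form, and they have $\ell+1$ distinct fan-ins. After deleting repetitions we are left with $n^{O(K\ell)}=\exp(O(K\ell^2\log K))$ terms.

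To balance $f$, take $n+1$ new variables and read them as the binary digits of an integer $Z$. Let $a=2^n\E[f]$ and
$$
g=[Z\geq a+2^n]\vee\left([Z\geq a]\wedge f\right).
$$
Then $\E[g]=(1-\E[f])/2+\E[f]/2=1/2$. A comparison $[Z\geq a']$ is an OR of at most $n+2$ ANDs of variables. Hence $g$ has the required form, with one additional bottom fan-in, namely $1$. Finally, $g=f$ on the event $a\leq Z<a+2^n$, which has probability $1/2$. As the noise operator is positive semidefinite, this event holds both before and after the noise with probability at least $1/4$. Thus $\ns_{1/b}(g)\geq\ns_{1/b}(f)/4$.
\end{proof}

Let $F\circ g$ denote $F$ applied to copies of $g$ on disjoint sets of variables. When $g$ is balanced, the pair $(g(x),g(y))$ is distributed as a uniform bit and a noisy copy of it, so
\begin{equation}\label{compEqn}
\ns_\epsilon(F\circ g)=\ns_{\ns_\epsilon(g)}(F).
\end{equation}

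\begin{proof}[Proof of Theorems \ref{tightThm} and \ref{mainThm}]
Apply Lemma \ref{ampLem} with $K=\lfloor\sqrt{\log M}\rfloor$ and $\ell=r-2\geq r/3$. For large $M$ we have $K^{-\ell}\leq(\log M)^{-r/7}$, and $p:=\ns_{K^{-\ell}}(g)\geq(\log M)^{-10c}$.

We amplify $p$ with recursive majority, as in \cite{mo}. Majority of three bits maps a correlation $\rho\in[0,1]$ to $(3\rho+\rho^3)/4$. This multiplies $1-\rho$ by at least $9/8$ when $\rho\geq1/2$, and multiplies $\rho$ by at most $13/16$ when $\rho\leq1/2$. So if $F$ is the recursive majority of a suitable depth $q=O(\log(1/p)+c\log\log M)$, then
$$
\ns_p(F)\geq \frac12-(\log M)^{-c}.
$$
Here $F$ has $3^q=(\log M)^{O(c)}$ inputs, with an absolute implied constant. By \eqref{compEqn}, the balanced function $f=F\circ g$ has the required noise sensitivity.

Since $F$ is increasing, $f$ is an OR of ANDs, each formed by choosing at most one term from each copy of $g$. The bottom fan-ins are unchanged, and the logarithm of the size is
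$$
O(3^qK\ell^2\log K)=(\log M)^{1/2+O(c)+o(1)}.
$$
This is at most $\log M$ when $c$ is small enough, which proves Theorem \ref{tightThm}.

Theorem \ref{mainThm} follows by taking $r=\lfloor c\log\log M\rfloor$ and then dividing $c$ by $8$. In that case $f$ has $K^{2\ell+O(1)}$ variables and is sensitive at rate $K^{-\ell}$, which justifies the comments made after its statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{depthThm}]
We use induction on $D$, starting from Theorem \ref{mainThm}. Take a balanced $F$ of depth $3D$ and size at most $\sqrt M$ with $\ns_{\epsilon_0}(F)=1/2-o(1)$, where $\log(1/\epsilon_0)=\Theta((\log\log M)^{D+1})$. Apply Lemma \ref{ampLem} with $K=\lfloor\sqrt{\log M}\rfloor$ and $\ell=\lfloor\log(1/\epsilon_0)/10\rfloor$. The function $g$ has depth three and size $M^{o(1)}$, and for large $M$ we have
$$
\ns_{K^{-\ell}}(g)\geq e^{-10\ell}\geq\epsilon_0.
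$$
Thus $F\circ g$ is balanced, has depth $3D+3$ and has size at most $M$. By \eqref{compEqn}, its noise sensitivity is $1/2-o(1)$ at rate $K^{-\ell}=\exp(-\Omega((\log\log M)^{D+2}))$.
\end{proof}

\subsection{Circuits over Functions of Few Variables}

To prove Proposition \ref{juntaProp}, we generate the input as $x_i=[z_i\geq0]$ for a Gaussian vector $z\sim N(T\one,I_n)$. A change of bias then becomes a translation. All functions on $\R^n$ below are Borel.

The next Lemma is our switching lemma. It says that the following is unlikely: $f(z)=0$, and yet however we freeze a few sets of coordinates, a slight increase of the others makes $f$ true for a reason that is essentially confined to one set. The proof is an encoding argument, modeled on Razborov's proof \cite{razborov} of H{\aa}stad's switching lemma \cite{hastad}.

\begin{lem}\label{switchLem}
Let $f:\R^n\rightarrow\{0,1\}$ be increasing. Let $\cJ$ be a family of at most $N$ subsets of $[n]$, each of size at most $m$, where $N\geq2$, and put $\lambda=\lceil\log_2N\rceil$. Let $k,R\geq1$ be integers, let $\Delta,\Delta_0>0$ and $0<\eta<1$, and suppose that $\beta:=kR\Delta$ satisfies
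\begin{equation}\label{betaEqn}
\lambda\beta\leq\Delta_0\qquad\text{and}\qquad 8\beta^2km\log(N^k/\eta)\leq1.
\end{equation}
Call $z$ \emph{bad} if $f(z)=0$ and, for every union $A$ of at most $k-1$ members of $\cJ$ (including $A=\emptyset$), there is a $J\in\cJ$ with
$$
f(z+\Delta\one_{A^c}-\Delta_0\one_{J^c})=1.
$$
Then for any $T$, a sample $z\sim N(T\one,I_n)$ is bad with probability at most $\eta+e(2\lambda/R)^k$.
\end{lem}
\begin{proof}
For a bad $z$, a set $A$ as above and $0\leq j\leq\lambda$, let
$$
\cC_j(A)=\{J\in\cJ:f(z+\Delta\one_{A^c}-j\beta\one_{J^c})=1\}.
$$
These families decrease with $j$, and $\cC_\lambda(A)$ is non-empty because $\lambda\beta\leq\Delta_0$. Since $|\cC_0(A)|\leq 2^\lambda$, there is a $j\in\{1,\ldots,\lambda\}$ with $|\cC_{j-1}(A)|\leq2|\cC_j(A)|$.

We encode $z$ by the following random procedure. Let $A_0=\emptyset$. For $i=1,\ldots,k$, let $j_i$ be the least such index for $A_{i-1}$, choose $J_i$ uniformly from $\cC_{j_i}(A_{i-1})$, and put $A_i=A_{i-1}\cup J_i$. Choose also independent uniform $r_1,\ldots,r_k\in\{1,\ldots,R\}$, and let $a_i=\Delta(r_i+\cdots+r_k)$, so that $\Delta\leq a_i\leq\beta$. The transcript $\omega=(J_1,a_1,\ldots,J_k,a_k)$ has probability
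$$
P(\omega\mid z)=R^{-k}\prod_{i=1}^k|\cC_{j_i}(A_{i-1})|^{-1}.
$$
The encoding is $z'=z+v_\omega$, where $v_\omega=\Delta\sum_ir_i\one_{A_i}$. In other words, we raise the coordinates in $A_i\setminus A_{i-1}$ by $a_i$.

\begin{claim}
There is a randomized decoder which sees only $z'$, and whose probability $Q(\omega\mid z')$ of returning $\omega$ satisfies
$$
P(\omega\mid z)\leq(2\lambda/R)^kQ(\omega\mid z+v_\omega)
$$
for all bad $z$ and all $\omega$.
\end{claim}
\begin{proof}
Suppose that the decoder has correctly recovered the first $i-1$ pairs of $\omega$. It then knows $A=A_{i-1}$ and the coordinates of $z$ in $A$. For $a\in\R$ it can form the vector $y(a)$ that agrees with $z$ on $A$ and with $z'-a\one$ off $A$.

Off $A$, the coordinates of $z'-z$ lie in $[0,a_i]$, and on $J_i\setminus A$ they equal $a_i$. Hence $y(a_i)\leq z$. Moreover, writing $y=y(a_i-\Delta)$ and $\bar z=z+\Delta\one_{A^c}$, we have
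\begin{equation}\label{decodeEqn}
\bar z-\beta\one_{J_i^c}\leq y\leq\bar z.
\end{equation}
Since $f(z)=0$ and $J_i\in\cC_1(A)$, it follows that $f(y(a_i))=0$ and $f(y)=1$. So the decoder can find $a_i$ as the least $a\in\{\Delta,2\Delta,\ldots,\beta\}$ with $f(y(a))=0$.

The decoder then guesses $j\in\{1,\ldots,\lambda\}$ uniformly, and chooses a uniform member of
$$
\mathcal{D}=\{J\in\cJ:f(y-(j-1)\beta\one_{J^c})=1\}.
$$
(It gives up if any step cannot be carried out.) If $j=j_i$, then the first inequality in \eqref{decodeEqn} gives $J_i\in\mathcal D$, and the second gives $\mathcal D\subseteq\cC_{j_i-1}(A)$. Thus it chooses $J_i$ with probability at least $(2\lambda|\cC_{j_i}(A)|)^{-1}$. Multiplying over $i$ proves the Claim.
\end{proof}

Let $\phi$ be the density of $z$ and let $G=z-T\one$. Call $z$ \emph{typical} if
$$
\langle\one_A,G\rangle\leq\sqrt{2km\log(N^k/\eta)}
$$
for every union $A$ of at most $k$ members of $\cJ$. By a union bound, $z$ is typical with probability at least $1-\eta$. For typical $z$, Equation \eqref{betaEqn} gives $\langle v_\omega,G\rangle\leq1/2$ and $|v_\omega|^2\leq\beta^2km\leq1$. Therefore
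$$
\phi(z+v_\omega)=\phi(z)\exp\left(-\langle v_\omega,G\rangle-|v_\omega|^2/2\right)\geq\phi(z)/e.
$$
Let $\mathcal B$ be the set of points that are both bad and typical. By the Claim,
\begin{align*}
\pr(z\in\mathcal B)&=\sum_\omega\int_{\mathcal B}P(\omega\mid z)\phi(z)\,dz\\
&\leq e(2\lambda/R)^k\sum_\omega\int_{\R^n}Q(\omega\mid z+v_\omega)\phi(z+v_\omega)\,dz\\
&= e(2\lambda/R)^k\int_{\R^n}\sum_\omega Q(\omega\mid z')\phi(z')\,dz'\ \leq\ e(2\lambda/R)^k.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{juntaProp}]
We may assume that $s\leq n\leq M$ and that $M$ is large in terms of $d$. Implied constants may depend on $d$. Regard each gate as an increasing function of $z\sim N(T\one,I_n)$. Every probability bound below holds for all $T\in\R$. Put $\eta=M^{-3d-10}$ and $k=\lceil\log_2(1/\eta)\rceil$.

Let $\cJ_w$ be the family of unions of the variable sets of at most $w$ input functions. It has at most $(M+1)^w$ members, each of size at most $ws$. For increasing $f$, define
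$$
f^-_{w,\Delta}(z)=\max_{J\in\cJ_w}f(z-\Delta\one_{J^c}),\qquad f^+_{w,\Delta}(z)=\min_{J\in\cJ_w}f(z+\Delta\one_{J^c}).
$$
These functions are increasing, and $f^-_{w,\Delta}\leq f\leq f^+_{w,\Delta}$. Say that $f$ is \emph{$1$-robust} with parameters $(w,\Delta,\delta)$ if $\pr(f\neq f^-_{w,\Delta})\leq\delta$, and \emph{$0$-robust} if $\pr(f\neq f^+_{w,\Delta})\leq\delta$. Both properties persist when $w$ or $\delta$ is increased or $\Delta$ is decreased.

We show by induction on $j\leq d$ that there are parameters
$$
w_j=k^j,\qquad \frac{1}{\sqrt s(\log M)^{O(1)}}\leq\Delta_j\leq\frac1{\sqrt s},\qquad\delta_0=0,\quad\delta_{j+1}=2M\delta_j+4\eta,
$$
such that each gate of depth at most $j$ has two increasing approximators. Each differs from the gate with probability at most $\delta_j$. One is $1$-robust and the other is $0$-robust, with parameters $(w_j,\Delta_j,\delta_j)$. For $j=0$ we take $\Delta_0=1/\sqrt s$, and each input function serves as both of its own approximators.

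Consider an OR gate of depth $j+1$, and let $f$ be the OR of the $1$-robust approximators of its inputs. It differs from the gate with probability at most $M\delta_j$. The operation $f\mapsto f^-_{w,\Delta}$ commutes with OR, so $f$ is $1$-robust with parameters $(w_j,\Delta_j,M\delta_j)$. This is the first approximator.

The second is $g=f^-_{w_j,\Delta_j}$, which differs from the gate with probability at most $2M\delta_j$. Apply Lemma \ref{switchLem} to $f$ and $\cJ_{w_j}$, with $R=4\lambda$ and with $\Delta_j$ as the larger shift. The quantities $k$, $w_j$, $\lambda$ and $\log(N^k/\eta)$ are all $(\log M)^{O(1)}$. Hence \eqref{betaEqn} holds with $\Delta=\Delta_{j+1}$ for some $\Delta_{j+1}=\Delta_j/(\log M)^{O(1)}$. If $f(z)=0$ and $g^+_{w_{j+1},\Delta_{j+1}}(z)=1$, then $z$ is bad. It follows that
$$
\p r\left(g\neq g^+_{w_{j+1},\Delta_{j+1}}\right)\leq\pr(f\neq g)+\eta+e2^{-k}\leq M\delta_j+4\eta.
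$$
Thus $g$ is $0$-robust. AND gates are handled by the symmetry $f(z)\mapsto1-f(-z)$, which exchanges the two kinds of robustness. This completes the induction, and we note that $\delta_d\leq M^{-5}$.

Now let $f$ be the $1$-robust approximator of the output $F$, and let $\Delta=M^{-2}$. Apply Lemma \ref{switchLem} to $f$ and $\cJ_{w_d}$, with $\Delta_d$ as the larger shift and with $1$ in place of $k$. Equation \eqref{betaEqn} allows us to take $R\geq(\Delta\sqrt s(\log M)^{O(1)})^{-1}$. We obtain
\begin{align*}
\pr\left(F(z)=0,\ F(z+\Delta\one)=1\right)&\leq3\delta_d+\pr\left(f(z)=0,\ f^-_{w_d,\Delta_d}(z+\Delta\one)=1\right)\\
&\leq3\delta_d+\eta+2e\lambda/R\\
&\leq\Delta\sqrt s\,(\log M)^{O(1)}.
\end{align*}
The left hand side equals $H(T+\Delta)-H(T)$, where $H(T)=\E[F(z)]$. Differentiating the Gaussian density twice gives $|H''|\leq2n\leq2M$. Therefore
$$
H'(T)\leq\sqrt s(\log M)^{O(1)}+M\Delta\leq\sqrt s(\log M)^{O(1)}.
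$$
Finally, $H(T)=\mu_p(F)$ for $p=\pr(z_1\geq0)$, and $dp/dT=\Omega(1)$ when $p\in[1/4,3/4]$.
\end{proof}

\subsection{Circuits with Few Scales of Fan-In}

We prove Theorem \ref{upperThm} by eliminating one range of fan-ins at a time. A \emph{$\rho$-restriction} leaves each variable free independently with probability $\rho$, and fixes the rest uniformly at random. The \emph{distance} between two functions is the probability that they differ on a uniform input. Implied constants may again depend on $d$.

\begin{lem}\label{removeLem}
Let $F$ be a circuit of size at most $M$ consisting of threshold gates of fan-in at most $s$, followed by $d$ layers of AND and OR gates. Let $M^{-2}\leq\rho\leq1/10$. After a $\rho$-restriction, $F$ is at expected distance at most $\sqrt\rho\,(\log M)^{O(1)}$ from
\begin{enumerate}
\item a constant, if $\rho s\leq400\log M$;
\item a circuit obtained from the restricted one by replacing with constants all bottom gates whose fan-in before the restriction was at least $s/8$, if $\rho s>400\log M$.
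\end{enumerate}
\end{lem}
\begin{proof}
A Boolean function of mean $q$ is at distance at most $2q(1-q)$ from a constant. The expectation of this quantity over a $\rho$-restriction is $\ns_{\rho/2}(F)$. By Proposition \ref{juntaProp},
$$
\ns_{\rho/2}(F)\leq\rho\,\as(F)\leq\rho\sqrt s\,(\log M)^{O(1)},
$$
which proves the first case.

In the second case, let $x$ be a uniform completion of the restriction, and put $a=3\sqrt{\rho s\log M}$. For a gate $[S_B\geq\theta]$ with $S_B=\sum_{i\in B}x_i$ and $|B|\geq s/8$, let $\bar S_B$ be the expectation of $S_B$ given the restriction. Replace the gate by the constant $[\bar S_B\geq\theta]$, and call the resulting circuit $\bar F$. The difference $S_B(x)-\bar S_B$ is a sum of independent centered terms that are bounded by $1/2$ and have total variance at most $\rho s/4$. By Bernstein's inequality, it has absolute value at most $a$ except with probability $2M^{-9}$.

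Let $\Delta=16a/s$, and note that $\Delta\leq 2.4\rho<1/4$. Couple $x$, independently in each coordinate, with strings $x^-\leq x\leq x^+$ of biases $1/2-\Delta$ and $1/2+\Delta$. Each of $S_B(x^+)-S_B(x)$ and $S_B(x)-S_B(x^-)$ is binomial with mean at least $2a$, and so is at least $a$ except with probability $e^{-a/4}\leq M^{-9}$.

Hence, except with probability $O(M^{-8})$, we have $S_B(x^-)\leq\bar S_B\leq S_B(x^+)$ for every replaced gate. In that event, monotonicity places both $F(x)$ and $\bar F(x)$ between $F(x^-)$ and $F(x^+)$. By Proposition \ref{juntaProp},
$$
\pr\left(F(x^-)\neq F(x^+)\right)\leq2\Delta\sqrt s\,(\log M)^{O(1)}=\sqrt\rho\,(\log M)^{O(1)},
$$
as desired.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upperThm}]
All fan-ins are at most $M$, so we may assume that $r\leq1+\log_2M$. Let $\rho=(2\epsilon)^{1/r}$. If $\rho>1/10$ there is nothing to prove, and if $\rho<M^{-2}$ then $\ns_\epsilon(f)\leq\epsilon M\leq\sqrt\rho$. So we may assume that $\rho$ is in the range covered by Lemma \ref{removeLem}.

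Let the intervals be $[s_j,2s_j]$ with $s_1\geq\cdots\geq s_r$, and assign each bottom gate to a class $j$ whose interval contains its fan-in. We apply $r$ successive $\rho$-restrictions, which together form a $2\epsilon$-restriction. Put $\sigma_j=\max(\rho^{j-1}s_j,100\log M)$. By Chernoff bounds, except with probability $O(M^{-8})$, the following hold just before the $j^{th}$ restriction, for every $j$:
\begin{itemize}
\item Every gate of class at least $j$ has at most $4\sigma_j$ free inputs.
\item If $\sigma_j>100\log M$, then every gate of class $j$ has at least $\sigma_j/2$ free inputs.
\end{itemize}
We abandon the process at the first step at which one of these fails.

Suppose that before step $j$ all gates of class less than $j$ have been replaced by constants. Apply Lemma \ref{removeLem} with $s=4\sigma_j$. In its first case, we replace the entire circuit by a constant and stop. In its second case $\sigma_j>100\log M$, so all gates of class $j$ are replaced by constants. Either way, the circuit is constant after at most $r$ steps.

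Further restrictions do not change the expected distance between two functions. So the $2\epsilon$-restriction of $f$ is at expected distance at most $r\sqrt\rho\,(\log M)^{O(1)}+O(M^{-8})$ from a constant. Now $\ns_\epsilon(f)$ is the probability that $f$ differs on two independent completions of this restriction, which is at most twice that distance. Since $\sqrt\rho=(2\epsilon)^{1/(2r)}\geq1/M$, the Theorem follows.
\end{proof}

\section{Consequences for Learning Theory}\label{AppSec}

Both Corollaries follow from the identity
\begin{equation}\label{fourierEqn}
1-2\ns_\epsilon(f)=\sum_S(1-2\epsilon)^{|S|}\hat f(S)^2.
\end{equation}

\begin{proof}[Proof of Corollary \ref{fourierCor}]
Take $f$ from Theorem \ref{mainThm} and $\epsilon=(\log M)^{-c\log\log M}$. When $\epsilon\leq1/4$ and $|S|\leq1/\epsilon$, we have $(1-2\epsilon)^{|S|}\geq1/16$. Equation \eqref{fourierEqn} therefore gives
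$$
\sum_{|S|\leq1/\epsilon}\hat f(S)^2\leq32(\log M)^{-c},
$$
which tends to $0$.
\end{proof}

In particular, the low degree algorithm of \cite{lmn}, which learns AND/OR circuits of constant depth and polynomial size in quasi-polynomial time, needs more than polylogarithmic degree on monotone threshold circuits of depth three.

\begin{proof}[Proof of Corollary \ref{learnCor}]
By Equation \eqref{fourierEqn} and Theorem \ref{upperThm},
$$
\sum_{|S|>1/\epsilon}\hat f(S)^2\leq3\ns_\epsilon(f)\leq3\epsilon^{1/(2r)}(\log M)^{C_d}.
$$
Hence, for any constant $C$, some polynomial of degree $t=(\log(M)/\delta)^{O(r)}$ is within $\delta/C$ of $2f-1$ in $L^2$. Kalai, Klivans, Mansour and Servedio \cite{kkms} show that when every member of a class has such an approximation, for a sufficiently large absolute constant $C$, the class is agnostically learnable with error $\mathbf{opt}+\delta$ in time $\mathrm{poly}(n^t,1/\delta)$.
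\end{proof}

\end{document}
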